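# Level repulsion at the mobility edge: the number variance detects localization in the three-dimensional Lloyd model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-dimensional Anderson model with real nearest-neighbour hopping and an i.i.d. potential that is the sum of a bounded variable and an independent Cauchy variable of any positive width. We prove that its region of exponential localization is determined by the level number variance. Let $N$ be the number of levels in an interval $I$ for a periodic sample of side $L$. An energy is localized if and only if $|\langle N\rangle-\operatorname{Var}N|=O(L^3|I|^\theta)$ near it for some $\theta>7/4$. At every other energy, including any mobility edge, the variance in a Lorentzian window of width $\eta$ lies below its Poisson value by at least $L^3\eta^{\theta}$, for each $\theta>7/4$, all small $\eta$ and all $L\ge5\eta^{-1/4}$. This is a quantitative converse to Minami's theorem and uses no scaling hypothesis. It does not decide whether the limiting statistics at the edge differs from Poisson.

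---

Level statistics is a standard tool for finding the Anderson transition. Levels of localized states are nearly independent, levels of extended states repel, and the mobility edge is placed where one behaviour gives way to the other [1,2].

The statistics at the edge itself has long been debated. In Ref. [1] the variance of the number $N$ of levels in a window was estimated to be a fixed fraction of its Poisson value $\langle N\rangle$. Kravtsov, Lerner, Altshuler and Aronov [3] argued from a sum rule and from causality that it grows as $\langle N\rangle^{1-1/(\nu d)}$, where $\nu$ is the correlation length exponent. The linear term was later restored [4] and related to multifractality [5,6]. These works rest on scaling hypotheses, perturbation theory or numerics.

The rigorous theory runs in one direction. Localization implies Poisson statistics, by the theorems of Molchanov [7] and Minami [8] and their extensions [9]. The established characterizations of the localized region use Green's functions [10,11] or transport [12]. We know of no published theorem that derives exponential localization from level correlations.

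We prove such a theorem for the Hamiltonian
$$
H=H_0+V,\qquad H_0=K+U \tag{1}
$$
on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^3$, $L\ge3$. Here $K$ is the adjacency matrix and the $U_x$ are bounded real i.i.d. variables. The $V_x$ are independent of each other and of $U$, with density $W/[\pi(v^2+W^2)]$. The width $W>0$ may be arbitrarily small. For $U=0$ this is the Lloyd model [13]. Its mean density of states is analytic, and its transition is found numerically to be in the usual universality class [14].

Let $G(z)=(H-z)^{-1}$ and let $|x-y|$ be the sup-distance on $\Lambda$. We call an energy $E$ *localized* if the Aizenman–Molchanov bound
$$
\langle|G_{xy}(z)|^q\rangle\le Ce^{-\mu|x-y|} \tag{2}
$$
holds for some $q\in(0,1)$ and $C,\mu>0$, for all $L$ and all nonreal $z$ in a neighbourhood of $E$. On $\mathbb Z^3$ this implies pure point spectrum and dynamical localization near $E$ [10,11]. The localized energies form an open set. Its boundary points are the mobility edges.

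For a bounded real function $f$ put $N(f)=\sum_if(E_i)$, where the $E_i$ are the levels. Define the deficit of the variance,
$$
D(f)=\langle N(f^2)\rangle-\operatorname{Var}N(f)
=\langle N(f)\rangle^2-\Big\langle\sum_{i\ne j}f(E_i)f(E_j)\Big\rangle . \tag{3}
$$
It vanishes for Poisson statistics. For the indicator of an interval $I$ it is $D(I)=\langle N(I)\rangle-\operatorname{Var}N(I)$.

**Theorem 1.** *For the model (1) and any real $E$ the following are equivalent.*

*(a) $E$ is localized.*

*(b) $|D(I)|\le CL^3|I|^2\ln^3(1/|I|)$ for all $L$ and all intervals $I$ in some neighbourhood of $E$.*

*(c) For some $\theta>7/4$, $|D(I)|\le CL^3|I|^\theta$ for infinitely many $L$ and all intervals $I$ in some neighbourhood of $E$.*

*The constants and the neighbourhoods are independent of $L$.*

With a smooth window, a single width and a single sample size suffice. Put
$$
f_\eta(\varepsilon)=\frac{\eta^2}{(\varepsilon-E)^2+\eta^2},\qquad Y=\frac{D(f_\eta)}{L^3\eta^2}. \tag{4}
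$$

**Theorem 2.** *Let $0<a<1/4$. For the model (1) there is $\eta_0>0$, depending only on $a$, $W$ and upper bounds for $|U|$ and $|E|$, such that if $E$ is not localized, then*
$$
Y>\eta^{-a}\qquad\text{for all }0<\eta\le\eta_0\text{ and }L\ge5\eta^{-1/4}. \tag{5}
$$
*If $E$ is localized, then $|Y|\le C\ln^3(1/\eta)$ for all small $\eta$ and all $L$.*

Inequality (5) is our main result. It holds at every mobility edge, whatever the nature of the states there. The logarithm on the localized side is the volume in which Mott's resonant partners are found [15].

The relation to the sum rule of Ref. [3] is as follows. Equation (3) has the form $D(f)=\iint f(\varepsilon)f(\varepsilon')\,d\sigma$, with a symmetric signed measure $\sigma$. Conservation of the number of levels gives $\sigma(I\times\mathbb R)=\langle N(I)\rangle$, so each level has a correlation hole of weight one, in every phase. The phases differ in the part of this hole that lies near the level, which is measured by $\eta Y$. This part is at most $C\eta\ln^3(1/\eta)$ in the insulator, and at least $\eta^{1-a}$ everywhere else.

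The idea of the proof is a count. Each pair of sites whose levels hybridize on the scale $\eta$ contributes a positive amount to $Y$, and causality prevents cancellations. A wave cannot cross a distance $\ell$ through a channel of cross-section much smaller than $\ell$ [16], so it visits at least about $\ell^2$ sites. If localization fails, one expects such a wave in each volume $\ell^3$. This gives $\ell^4$ pairs, or $\ell$ pairs per site. Lemmas 2, 3 and 4 below make these three steps precise.

We now give the proofs. Fix $a$ and choose
$$
\frac1{3-4a}<s<\frac12,\qquad 0<b<\min\Big(s,\frac{1-4a}2\Big),\qquad
\phi(u)=(1+u^s)^{b/s}-1 . \tag{6}
$$
The function $\phi$ is increasing, concave in $u^s$ (hence in $u$), and convex in $\ln u$. It satisfies $b\le u\phi'(u)/\phi(u)\le s$, and
$$
\phi(u)\le\min(u^b,u^s),\qquad
\min(\lambda^b,\lambda^s)\le\frac{\phi(\lambda u)}{\phi(u)}\le\max(\lambda^b,\lambda^s). \tag{7}
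$$
In the proof of (5), the constants $c,C>0$ depend only on the parameters listed in Theorem 2. They are uniform when $W$ is replaced by any width in $[W,2W]$.

Let $z=E+i\eta$ with $\eta\ge0$. We *open* a set of sites $O$ by replacing their potentials $V_x$ with $-iW$, which amounts to attaching leads [17]:
$$
G^O=(H_0+V1_{O^c}-iW1_O-z)^{-1},\qquad S=1_O+2iW\,1_OG^O1_O .
$$
Both matrices are symmetric. At $\eta=0$ the inverse exists almost surely, since a null vector would vanish on $O$ and make $E$ an eigenvalue of $H$ restricted to $O^c$. The identity $\operatorname{Im}G^O=G^{O*}(W1_O+\eta)G^O$ gives $S^*S=1-4W\eta\,G^{O*}G^O$ on $O$. In particular, $S$ is a contraction and
$$
\|1_OG^O1_O\|\le1/W. \tag{8}
$$
For distinct $x,y\in O$ write $r_x=S_{xx}$ and $T_{xy}=|S_{xy}|^2$. The probability of no reflection at $x$ is
$$
\Gamma_x=1-|r_x|^2=\sum_{y\in O\setminus x}T_{xy}+A_x,\qquad A_x=4W\eta\|G^O\delta_x\|^2 . \tag{9}
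$$
We write $\mathcal T_{xy}$ for $T_{xy}$ when $O=\{x,y\}$.

To *close* $J\subset O$ is to restore its potentials. The variables $\omega_y=(V_y+iW)/(V_y-iW)$ are independent and uniform on the unit circle. Let $\omega$ be their diagonal matrix on $J$, and $S_J$ the corresponding block of $S$. The resolvent identity gives
$$
G^{O\setminus J}=G^O+2iW\,G^O1_J(1-\omega S_J)^{-1}\omega\,1_JG^O . \tag{10}
$$
Primes will denote values after closing. For $J=\{y\}$, $u,v\in O\setminus y$ and any site $x$,
$$
S'_{uv}=S_{uv}+\frac{S_{uy}S_{yv}\,\omega}{1-r_y\omega},\qquad
G'_{xy}=G^O_{xy}\,\frac{1-\omega}{1-r_y\omega}. \tag{11}
$$
The second formula and (8) give the usual bound $\langle|G_{xy}|^q\rangle\le C_q$ for $q<1$, also for restrictions of $H$ to subsets. Causality enters through the analyticity of these expressions in $\omega$. Let $\langle\cdot\rangle_J$ denote the average over $V$ on $J$.

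**Lemma 1.** *(i) Close one site $y\ne x$, where $x\in O$, and put $p=T_{xy}/\Gamma_x$ (zero if $\Gamma_x=0$). Then $\langle\Gamma'_x\rangle_y\le\Gamma_x$ and $\langle(\Gamma_x')^{s}\rangle_y\le(1-cp^2)\Gamma_x^s$.*

*(ii) In the same setting let $Z=\sum_{u\in O\setminus\{x,y\}}c_uT_{xu}$ with $c_u\ge0$. Then $\langle h(Z')\rangle_y\ge h(Z)$ for $h=\phi$ and for $h(u)=u^s$.*

*(iii) Close any $J\subset O$. For any sites $x,y$, with $C_s$ depending only on $s$,*
$$
\langle|G'_{xy}-G^O_{xy}|^{2s}\rangle_J\le C_s\big(W\|1_JG^O\delta_x\|\,\|1_JG^O\delta_y\|\big)^{2s}.
$$

*Proof.* In (i) and (ii) we may assume $|r_x|,|r_y|<1$, since otherwise $S_{xy}=0$ and row $x$ does not change. Then $g(\omega)=r'_x$ maps the unit disc holomorphically into itself, with $g(0)=r_x$. By the symmetry of $S$, $|dg/d\omega|=T_{xy}$ at $\omega=0$. The mean value property gives the first claim.

For the second claim we use
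$$
-\nabla^2(1-|g|^2)^s=4s(1-s|g|^2)(1-|g|^2)^{s-2}|dg/d\omega|^2\ge0 .
$$
For $|\omega|\le1/2$ the Schwarz–Pick lemma gives $1-|g|^2\le3\Gamma_x$. The circular means of $|dg/d\omega|^2$ are at least $T_{xy}^2$. Green's formula therefore gives $\Gamma_x^s-\langle(\Gamma_x')^{s}\rangle_y\ge c\,\Gamma_x^{s-2}T_{xy}^2$.

In (ii), $Z'$ is the squared norm of a vector holomorphic in $\omega$, and it equals $Z$ at $\omega=0$. Thus $\ln Z'$ is subharmonic, and so is $h(Z')$.

In (iii), the law of $\omega$ is invariant under multiplication by a common phase $\zeta$. For a contraction $M$ and a unit vector $e$, the function $(e,(1-\zeta M)^{-1}e)$ has positive real part in the disc and equals $1$ at the centre. By Kolmogorov's inequality its absolute moment of order $2s$ on the circle is at most $1/\cos\pi s$. Take $M=\omega S_J$, polarize, and use (10). ∎

Estimates of type (iii) were brought into localization theory in Ref. [18].

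We next express the deficit as a sum of positive terms. This refines Minami's bound on $2\times2$ determinants of $\operatorname{Im}G$ [8]. Let $\wedge^2F$ be the operator $u\wedge v\mapsto Fu\wedge Fv$, so that $2\operatorname{Tr}\wedge^2F=(\operatorname{Tr}F)^2-\operatorname{Tr}F^2$.

Take $\eta>0$, open all sites, and close them one at a time in any order. By (10), closing the site $k$ adds $\xi\psi\psi^T$ to $G^O$, where
$$
\psi=G^O\delta_k,\qquad \xi=\frac{2iW\omega_k}{1-r_k\omega_k},\qquad
\langle\xi\rangle_k=0,\qquad\langle|\xi|^2\rangle_k=\frac{4W^2}{\Gamma_k}.
$$
If $\sqrt\xi\,\psi=u+iv$ with real $u,v$, then $\operatorname{Im}G^O$ increases by $uv^T+vu^T$. The exterior square of this increment is
$$
-(u\wedge v)(u\wedge v)^T=-|\xi|^2j_kj_k^T,\qquad j_k=\operatorname{Re}\psi\wedge\operatorname{Im}\psi .
$$
Terms linear in the increment have mean zero. With $m=\operatorname{Im}G^\Lambda$ we obtain
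$$
\mathcal R\equiv\wedge^2m-\langle\wedge^2\operatorname{Im}G\rangle_\Lambda
=\sum_k\Big\langle\frac{4W^2}{\Gamma_k}\,j_kj_k^T\Big\rangle_{\!\Lambda}\ge0 . \tag{12}
$$
Here $\Gamma_k$ and $j_k$ are taken just before $k$ is closed. The operator $\mathcal R$ does not depend on the order of closing.

Since $f_\eta(H)=\eta\operatorname{Im}G$ and $\langle G\rangle_\Lambda=G^\Lambda$, Eq. (3) becomes
$$
L^3Y=2\langle\operatorname{Tr}\mathcal R\rangle+\langle\operatorname{Tr}m^2\rangle-\operatorname{Var}\operatorname{Tr}m . \tag{13}
$$
The last variance is at most $CL^3$ by the Efron–Stein inequality, because $|\partial\operatorname{Tr}m/\partial U_x|\le W^{-2}$. Hence $\langle\operatorname{Tr}\mathcal R\rangle\le CL^3\bar Y$, where $\bar Y=\max(Y,1)$.

**Lemma 2.** *Let $0<\eta\le W/16$. For each pair $x\ne y$ compute $A_x$ and $A_y$ with $O=\{x,y\}$. Then*
$$
\sum_{y\ne x}\operatorname{Prob}(\mathcal T_{xy}>A_xA_y)\le C\bar Y,\qquad\langle A_x\rangle\le C\eta\bar Y . \tag{14}
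$$

*Proof.* Put $B=H_0-z-iW$. Its complex conjugate is $\bar B=B+2i(W+\eta)$. Let $\mathcal R_{xy}$ be the quadratic form of $\mathcal R$ on $B\delta_x\wedge B\delta_y$. Positivity gives
$$
\sum_{x\ne y}\mathcal R_{xy}\le2\|B\|^4\operatorname{Tr}\mathcal R .
$$
The term $k$ of (12) contributes the mean of $W^2|\Omega|^2/\Gamma_k$ to $\mathcal R_{xy}$, where
$$
\Omega=(B\psi)_x\overline{(\bar B\psi)_y}-\overline{(\bar B\psi)_x}\,(B\psi)_y .
$$
For the given pair choose an order ending with $y,x$, and keep only these two terms. Let $t=S_{xy}$, $r_x,r_y,\Gamma_x,\Gamma_y$ refer to $O=\{x,y\}$. Put
$$
\rho=\frac{\mathcal T_{xy}}{\Gamma_y},\qquad
w_{xy}=\frac{\rho}{\rho+\Gamma_x}=\frac{\mathcal T_{xy}}{\mathcal T_{xy}+\Gamma_x\Gamma_y}.
$$
We show that the two terms, averaged over $V_y$, give at least $W^2w_{xy}/32$. We may assume $t\ne0$.

When $y$ is closed, $\psi=G^{\{x,y\}}\delta_y$ satisfies $(B\psi)_x=0$, $(B\psi)_y=1$ and $|(\bar B\psi)_x|\ge|t|$. This term is at least $W^2\rho$, which settles the case $\rho>1/2$.

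When $x$ is closed, $\psi=G^{\{x\}}\delta_x$. Write $\omega=\omega_y$ and $\beta=t/(1-r_y\omega)$. The reflection amplitude at $x$ is now $r=r_x+t\omega\beta$. By (11) and the equation for $\psi$,
$$
\psi_y=\frac{(1-\omega)\beta}{2iW},\qquad(B\psi)_x=1,\qquad(B\psi)_y=\omega\beta,
$$
$$
(\bar B\psi)_x=r+2i\eta\psi_x,\qquad(\bar B\psi)_y=\beta+2i\eta\psi_y .
$$
Since $|\psi_x|\le1/W$ and $|\psi_y|\le|\beta|/W$, it follows that
$$
|\Omega|\ge|\beta|\Big(|\zeta-r|-\frac14\Big),\qquad
\zeta=\frac{\omega\beta}{\bar\beta}=\frac t{\bar t}\,\frac{\omega-\bar r_y}{1-r_y\omega}.
$$
The map $\omega\mapsto\zeta$ of the unit circle has Jacobian $|\beta|^2/\rho$. Moreover $r=r_0+\rho\zeta$, where $r_0=r_x+t^2\bar r_y/\Gamma_y$ satisfies $|r_0-r_x|\le\rho$. For uniform $\zeta$, the mean of $|\zeta-r|$ is therefore at least $1-\rho$, and the mean of $1-|r|^2$ is at most $2(\Gamma_x+\rho)$. If $\rho\le1/2$, the Cauchy–Schwarz inequality shows that this term is at least
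$$
W^2\rho\,\frac{(1/4)^2}{2(\Gamma_x+\rho)}=\frac{W^2w_{xy}}{32}.
$$

Translation invariance now gives $\sum_{y\ne x}\langle w_{xy}\rangle\le C\bar Y$. By (9), $\Gamma_x\Gamma_y\le A_xA_y+2\mathcal T_{xy}$. So $\mathcal T_{xy}>A_xA_y$ implies $w_{xy}\ge1/4$, which proves the first bound.

For the second bound, closing $y$ increases the mean of $A_x$, by Jensen's inequality. For $\psi=G^{\{x\}}\delta_x$ and every $u\ne x$, the formulas above give $\langle|\psi_u|^2\rangle\le2\langle w_{xu}\rangle/W^2$, because $|\beta|^2$ has mean $\rho\le2w$. Hence $\langle A_x\rangle\le4W\eta\langle\|\psi\|^2\rangle\le C\eta\bar Y$. ∎

We turn to the count of visited sites, at real energy. Keep a source $x$ open, and let $\Sigma_j=\Sigma_j(x)$ be the layer $|y-x|=j$. Denote by $\Gamma(j)$ the value of $\Gamma_x$ for
$$
O=\{x\}\cup\{y:|y-x|\ge j\}.
$$

**Lemma 3.** *Let $\eta=0$, $\alpha>0$, $\lambda\ge1$ and $1\le j<n<L/2$. Conditionally on $U$ and on $V$ in $|y-x|<j$,*
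$$
\langle\phi(\alpha\Gamma(n))\rangle\le e^{-c(n-j)/\lambda}\phi(\alpha\Gamma(j))
+\frac C{\lambda^2}\sum_{j\le|y-x|<n}\langle\phi(\lambda\alpha\mathcal T_{xy})\rangle . \tag{15}
$$

*Proof.* It suffices to treat $n=j+1$ and iterate. Put $F_0=\phi(\alpha\Gamma(j))$ and $F_1=\langle\phi(\alpha\Gamma(j+1))\rangle$. Close the sites of $\Sigma_j$ one at a time. Just before $y$ is closed, set $p_y=T_{xy}/\Gamma_x$ and $\Phi_y=\phi(\alpha\Gamma_x)$. Lemma 1(i), concavity of $\phi$ in $u^s$, and (7) give
$$
F_0-F_1\ge c_1\sum_{y\in\Sigma_j}\langle\Phi_yp_y^2\rangle . \tag{16}
$$

Let $Z$ be the sum of $T_{xu}$ over the sites $u\in\Sigma_j$ that are still open. Initially $Z\ge c\,\Gamma(j)$. Indeed, solving the equation for $\psi=G^O\delta_x$ in the open region $|u-x|>j$ bounds its norm there by $(6/W)\|1_{\Sigma_j}\psi\|$.

Apply Lemma 1(ii) to $\alpha(\Gamma_x+Z-2T_{xy})$. Since $\phi(u)/u$ is decreasing, closing $y$ lowers the conditional mean of $\phi(\alpha(\Gamma_x+Z))$ by at most $2\Phi_yp_y$. At the end $Z=0$. Using (7) and $F_1\le F_0$, we get
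$$
\sum_{y\in\Sigma_j}\langle\Phi_yp_y\rangle\ge\tfrac12\big[(1+c)^bF_0-F_1\big]\ge c_2F_0 . \tag{17}
$$

Finally, $\lambda p\le\min(1,\lambda p)+\lambda^2p^2$. Concavity and monotonicity give $\Phi_y\min(1,\lambda p_y)\le\phi(\lambda\alpha T_{xy})$. By Lemma 1(ii), the mean of the last quantity increases when all sites other than $x,y$ are closed. Combining this with (16) and (17),
$$
c_2\lambda F_0\le\sum_{y\in\Sigma_j}\langle\phi(\lambda\alpha\mathcal T_{xy})\rangle+\frac{\lambda^2}{c_1}(F_0-F_1).
$$
Solving for $F_1$ proves the claim. ∎

Lemma 3 also yields a finite-volume criterion for localization. To state it we need a local version of $\Gamma(\ell)$. Restrict the Hamiltonian to the cube $Q=\{|y-x|\le\ell\}$, and open $x$ and $\Sigma_\ell$. Let $\gamma_x(\ell)\le1$ be the total transmission from $x$ to $\Sigma_\ell$ in this system. It depends only on $U$ in $Q$ and on $V$ in the interior of $Q$. Its law does not depend on $L\ge2\ell+3$.

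Let $J_x=\Sigma_\ell(x)\cup\Sigma_{\ell+1}(x)$, and suppose $J_x\subset O$. Let $K_c$ be the hopping between $Q$ and its complement, and $G_c^O$ the Green's function with this hopping removed. Then
$$
G^O-G_c^O=-G^OK_cG^O_c=-G^O_cK_cG^O .
$$
The matrix $K_c$ is supported on $J_x$ and has norm at most $6$. Both Green's functions obey (8). Hence, for $\eta\ge0$, any site $u$, and $J_x\subset O_1\subset O$,
$$
c\,\|1_{O_1}G_c^O\delta_u\|\le\|1_{O_1}G^O\delta_u\|\le C\,\|1_{O_1}G_c^O\delta_u\| . \tag{18}
$$
In particular, $c\gamma_x(\ell)\le\Gamma(\ell)\le C\gamma_x(\ell)$ at $\eta=0$.

For $|x-y|>\ell+1$ take $O=J_x\cup\{x,y\}$ and put $Z=\sum_{u\in J_x}T_{yu}$. The same resolvent identity gives $T_{xy}\le C\gamma_x(\ell)Z$. Closing $J_x$ and using Lemma 1(iii) and (18), we find
$$
\langle\mathcal T_{xy}^s\rangle_{J_x}\le C\big(\gamma_x(\ell)Z\big)^s . \tag{19}
$$
Now let $\eta=0$ and $|x-y|\ge2\ell+3$. We have $Z\le\Gamma_y$. By Lemma 1(i), the average of $\Gamma_y$ over $J_y$ is at most its value with $J_y$ open, which is at most $C\gamma_y(\ell)$ by (18). Thus
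$$
\langle\mathcal T_{xy}^s\rangle_{J_x\cup J_y}\le C\big(\gamma_x(\ell)\gamma_y(\ell)\big)^s . \tag{20}
$$

**Lemma 4.** *At the real energy $E$ put $\Pi(\ell)=\ell\,\langle\phi(\ell\gamma_x(\ell))\rangle$. There are constants $\ell_0$ and $\Pi_0>0$ such that $E$ is localized whenever $\Pi(\ell)\le\Pi_0$ for one $\ell\ge\ell_0$.*

*Proof.* Work in a torus of side at least $12\ell$, with $\ell\ge3$. Let $\langle\cdot\rangle_*$ be the average conditional on the variables that determine $\gamma_x(\ell)$. Lemma 1(i) and (18) give $\langle\gamma_x(4\ell)\rangle_*\le C\gamma_x(\ell)$. We may therefore assume $\gamma_x(\ell)>0$, and the ratio $R=\gamma_x(4\ell)/\gamma_x(\ell)$ satisfies $\langle R\rangle_*\le C$.

Apply (15) with $j=3\ell$, $n=4\ell$, $\alpha=1/\gamma_x(\ell)$ and $\lambda=\ell/k$, where $1\le k\le\ell$. Again by Lemma 1(i) and (18), $\langle\phi(\alpha\Gamma(3\ell))\rangle_*\le C$. By (20), Jensen's inequality and independence, each of the $O(\ell^3)$ summands satisfies
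$$
\langle\phi(\lambda\alpha\mathcal T_{xy})\rangle_*\le C\langle\phi(\ell\gamma_y(\ell))\rangle=C\,\Pi(\ell)/\ell .
$$
Consequently,
$$
\langle\phi(R)\rangle_*\le Ce^{-ck}+Ck^2\,\Pi(\ell). \tag{21}
$$

For every $\kappa>0$ one has $R^b+R^s\le\kappa+\kappa R+C_\kappa\phi(R)$. Choose $\kappa$ small, then $k$ large, then $\Pi_0$ small, so that $\Pi(\ell)\le\Pi_0$ implies $\langle R^b+R^s\rangle_*\le1/128$. Take $\ell_0=\max(k,3)$. By (7), $\Pi(4\ell)\le\Pi(\ell)/16$, and this step can be repeated. Since $\gamma^s\le C\phi(\gamma)$ for $\gamma\le1$, it follows that $\ell_n^2\langle\gamma_x(\ell_n)^s\rangle\to0$ along $\ell_n=4^n\ell$.

We finish with an iteration of the kind used in Ref. [11]. Let $\tau(x,y)=\langle\mathcal T_{xy}^s\rangle\le1$, now at $\operatorname{Im}z\ge0$. By (18), the quantity $Z$ in (19) is comparable to its analogue for $G_c^O$, which is independent of $\gamma_x(\ell)$. Lemma 1(ii) gives $\langle Z^s\rangle\le\sum_{u\in J_x}\tau(u,y)$. So for any $\ell$ and $|x-y|>\ell+1$,
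$$
\tau(x,y)\le C\ell^2\langle\gamma_x(\ell)^s\rangle\max_{u\in J_x}\tau(u,y).
$$
Fix a scale $\ell_n$ at which the prefactor is below $1/4$ for $z=E$. By dominated convergence it is below $1/2$ for $z$ near $E$ in the closed upper half-plane. Iteration gives exponential decay of $\tau$, uniformly in such $z$ and in $L$. Closing $y$ and $x$ with the second formula in (11) gives (2) with $q=2s$. The lower half-plane follows by conjugation. ∎

*Proof of (5).* Suppose $Y\le\eta^{-a}$ for some small $\eta$ and some $L\ge5\eta^{-1/4}$. Put $\ell=\lfloor\eta^{-1/4}\rfloor$, so that
$$
\bar Y\le C\ell^{4a},\qquad\eta\bar Y\le C\ell^{4a-4}.
$$
We show that $\Pi(2\ell)\le\Pi_0$.

To pass from complex to real energy, add to $V$ independent Cauchy variables $X$ of width $\eta$. This gives the model of width $\tilde W=W+\eta$. We mark its quantities at the real energy $E$ by a tilde.

The matrix $G^{\{x,y\}}(E+i\eta)$ is obtained from $\tilde G^{\{x,y\}}$ by replacing every $X_u$, $u\ne x,y$, with $-i\eta$. Formula (10) and the proof of Lemma 1(iii) apply to this replacement with $\eta$ in place of $W$. Averaging over $X$ therefore gives
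$$
\langle\tilde{\mathcal T}_{xy}^{\,s}\rangle_X\le C\mathcal T_{xy}^s+C(A_xA_y)^s .
$$
On the event $\mathcal T_{xy}\le A_xA_y$ we use this bound and $\phi(u)\le u^s$. On its complement we use $\tilde{\mathcal T}_{xy}\le1$ and $\phi(u)\le u^b$. As $2s<1$, Hölder's inequality and Lemma 2 give
$$
\sum_{0<|y-x|<2\ell}\langle\phi(\ell^2\tilde{\mathcal T}_{xy})\rangle
\le C\ell^{2b}\bar Y+C\ell^{3+2s}(\eta\bar Y)^{2s}. \tag{22}
$$
Apply Lemma 3 to the model of width $\tilde W$, with $j=\ell$, $n=2\ell$, $\alpha=\ell$ and $\lambda=\ell/\ln^2\ell$. Together with (18) and (22) it yields
$$
\tilde\Pi(2\ell)\le C\ell^2e^{-c\ln^2\ell}
+C\big(\ell^{2b+4a-1}+\ell^{2-2s(3-4a)}\big)\ln^4\ell . \tag{23}
$$
Both exponents are negative by (6).

It remains to return to the width $W$. For the same real potentials in the cube of radius $2\ell$, its two Green's functions satisfy
$$
(1+i\eta\tilde G_{xx})\,G\delta_x=\tilde G\delta_x-i\eta\,G1_{\Sigma_{2\ell}}\tilde G\delta_x .
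$$
By (8), this gives $\gamma_x(2\ell)\le4\tilde\gamma_x(2\ell)$. The Cauchy density of width $W$ is at most $1+\eta/W$ times that of width $\tilde W$. The joint densities in the cube thus have ratio at most $e^{C\eta\ell^3}\le C$.

Hence $\Pi(2\ell)\le C\tilde\Pi(2\ell)$. By (23) this is below $\Pi_0$, with $2\ell\ge\ell_0$, once $\eta\le\eta_0$. Lemma 4 shows that $E$ is localized. ∎

*Proof of (a)⇒(b) and of the last statement of Theorem 2.* Let $I$ be an interval near $E$ of length $\eta$, and put $P=1_I(H)$. Then
$$
D(I)=\sum_{x,y}d_{xy},\qquad
d_{xy}=\langle P_{xx}\rangle\langle P_{yy}\rangle-\langle P_{xx}P_{yy}-P_{xy}^2\rangle .
$$
We have $0\le P\le2\eta\operatorname{Im}G$, with $G$ taken at height $\eta$ above the midpoint of $I$. Determinants are monotone on positive matrices, and $\|m\|\le1/W$. So (12) gives $|d_{xy}|\le4\eta^2/W^2$.

For distant sites we use (2). Let $Q$ be the cube of radius $n=\lfloor(|x-y|-1)/2\rfloor$ about $x$. Let $G_Q$ and $P_Q$ refer to the restriction of $H$ to $Q$. The resolvent identity, the bound after (11) and the Cauchy–Schwarz inequality give
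$$
\langle|G_{xx}-(G_Q)_{xx}|^{q/2}\rangle\le C(n+1)^2e^{-\mu n/2}.
$$
Resolvents are bounded by $1/|\operatorname{Im}z|$. Hence $G_{xy}$ and $G_{xx}-(G_Q)_{xx}$ both have first absolute moments at most $C|\operatorname{Im}z|^{q/2-1}e^{-c|x-y|}$.

Integrating over the circle with diameter $I$, we find that $\langle|P_{xy}|\rangle$ and $\langle|P_{xx}-(P_Q)_{xx}|\rangle$ are at most $Ce^{-c|x-y|}$. The cubes about $x$ and $y$ are independent, so $|d_{xy}|\le Ce^{-c|x-y|}$. Summing the smaller of the two bounds on $|d_{xy}|$ proves (b).

The same argument with $P=\eta\operatorname{Im}G(E+i\eta)$, for which no contour integral is needed, gives $|Y|\le C\ln^3(1/\eta)$. ∎

*End of the proof of Theorem 1.* Clearly (b) implies (c). Assume (c), with $\theta<2$ without loss of generality. Write $f_\eta=-\int f_\eta'(u)1_{(-\infty,u]}\,du$. Since $D$ is a quadratic form and $\int f_\eta'=0$,
$$
D(f_\eta)=-\iint_{u<v}f'_\eta(u)f'_\eta(v)\,D((u,v])\,du\,dv .
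$$
The part with $u,v$ in the given neighbourhood of $E$ is $O(L^3\eta^\theta)$. For every interval, $|D(I)|\le L^3$ by the Efron–Stein inequality, because changing one potential changes $N(I)$ by at most one. The remaining part is therefore $O(L^3\eta^2)$.

Thus $Y\le C\eta^{\theta-2}$ for infinitely many $L$. Choose $a\in(2-\theta,1/4)$, then $\eta$ small, then $L$ large. Inequality (5) fails, so $E$ is localized. ∎

We close with the limits of the result. The Cauchy component supplies the analyticity behind (12) and Lemma 1. Time-reversal symmetry is used in (12) and (16). The dimension enters through the count of pairs, which gives $\ell^{4-d}$ pairs per site and no power growth for $d\ge4$.

We have not proved that the model has non-localized energies. The theorems characterize them, and the existence of a transition rests on numerical evidence [14].

Nor is the exponent $7/4$ expected to be optimal. Critical scaling [1,4,5] predicts that $Y$ is of order $1/\eta$ at the mobility edge. For a window with $\eta$ of order $L^{-3}$, the regime of Ref. [3], this would mean a deficit of order one, whereas (5) gives $L^{-9/4-\epsilon}$ for every $\epsilon>0$. That bound exceeds the insulating value $O(L^{-3}\ln^3L)$ by a power of $L$, so the mobility edge can be located from the levels alone. Whether the deficit survives as $L\to\infty$ is not settled here.
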